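# Global Stability and Rollout Complexity of Iterated MPPI under an Unknown Control Contraction Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model Predictive Path Integral (MPPI) control needs only forward simulations. Its existing nonlinear stability certificates require it to approximate a globally optimal MPC law, and they give finite-time guarantees with residual errors. This paper gives a certificate that does not pass through the optimizer.

We assume unconstrained inputs, dynamics with a bounded Lipschitz Jacobian, and a possibly nonconvex least-squares stage cost that has the same regularity and dominates $|x|^2+|u|^2$. The linearizations along all trajectories must be uniformly stabilizable, which holds if a uniformly bounded control contraction metric with bounded gain exists. The controller knows four scalar bounds and never sees the metric. It repeats the ordinary MPPI update while the initial state of the rollouts slides to the measured state. It uses a time-weighted cost, a scheduled variance and temperature, and a periodically renewed horizon.

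With as few as two samples per update, the closed loop is globally exponentially input-to-state stable in mean square, for all time, with no sampling or temperature floor. For fixed plant constants, a step takes $O(m(1+D))$ rollouts, where $m$ is the input dimension and $D$ is the distance slid.

This dependence is nearly optimal. For $m\gtrsim\log^2D$ and stabilizability constant of order $\log^4D$, every randomized controller needs $\Omega(mD/\log D)$ model evaluations in the worst case to halve a state of norm $D$. If one assumes only a quadratic control Lyapunov function and the existence of one contracting feedback, $\Omega(2^m)$ evaluations can be necessary.

## I. Introduction

MPPI [2] perturbs a control sequence at random, simulates the perturbed sequences, and averages them with weights that favor low cost. It is attractive when a simulator is available and a feedback design is not. A theory of MPPI should say when this procedure stabilizes the plant and how many rollouts that takes. Honda's survey [3] lists the general prediction of the sample count as an open problem.

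Yoon and Kim gave closed-loop certificates for linear systems [4] and then for nonlinear systems [1]. The nonlinear result assumes that the optimal MPC law is certified by a control Lyapunov function (CLF) and a contraction metric, and shows that MPPI inherits stability by approximating that law. The guarantee covers a finite time and has floors caused by sampling and temperature. Its sample threshold involves the reciprocal of the smallest expected weight on a compact set. That reciprocal is at least $e^{R/\lambda}$, where $R$ is the largest optimal cost on the set and $\lambda$ is the temperature.

### Problem Formulation

In [1] the metric is used only in the analysis. This suggests the following question.

> *If a contraction metric merely exists, can a sampling controller that does not know it stabilize the plant globally, and how many rollouts are necessary and sufficient?*

We answer it for smooth plants with a control contraction metric (CCM) in the sense of Manchester and Slotine [6]. Such a metric certifies stabilizability along every trajectory. The upper bound has three steps.

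*Step 1:* The metric bounds the sensitivity of the cost to the initial state by its sensitivity to the controls. This holds at every control sequence, optimal or not.

*Step 2:* A low-temperature MPPI update gains an amount proportional to the sensitivity to the controls. When the sampling radius is matched to the motion of the initial state, the gain cancels the corresponding loss.

*Step 3:* A plan can therefore be carried from one initial state to another while the square root of its cost grows at most linearly with the distance. Shifting the plan contracts that square root, and stability follows.

### Relationship to Yoon and Kim [1]: Two Additional Difficulties

1. *The optimizer is unavailable.* The cost may have several global minimizers, as well as local minimizers that do not stabilize. We use the cost of the stored plan as the Lyapunov function.
2. *There is no compact set.* Gaussian noise eventually produces arbitrarily large jumps. We let the number of updates depend on the size of the jump, so that all estimates are global.

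### Contributions

1. **Global stability (Theorem 1).** Under the smoothness and stabilizability conditions of Assumptions 1–2, and with unconstrained inputs, Algorithm 1 with the parameters of Assumption 3 satisfies
$$
(\mathbb E|x_k|^2)^{1/2}\le \Gamma\bar\rho^{\,k}|x_0|+\frac{\Gamma^2}{1-\bar\rho}\sqrt{\operatorname{tr}\Sigma_w}
$$
for all $x_0$ and $k$, where $\Sigma_w$ is the covariance of the Gaussian process noise. The rate $\bar\rho$ can be chosen arbitrarily close to the contraction rate.

2. **Explicit budget and tracking (Corollaries 1–2).** Under the same conditions, the rollout budget is explicit and linear in $m$, and the controller tracks every feasible reference.

3. **Nearly matching lower bound (Theorem 2 and Corollary 3).** Let $m\gtrsim\log^2D$ and let the stabilizability constant be of order $\log^4D$. Halving a state of norm $D$ then takes $mD$ evaluations in the worst case, up to powers of $\log D$. Two-sample MPPI attains this bound.

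4. **A CLF is not enough (Proposition 2).** A known quadratic CLF and the existence of one contracting feedback can leave a problem that needs $\Omega(2^m)$ evaluations.

### Paper Organization

Section II discusses earlier work. Section III defines the controller and states the assumptions. Section IV contains the results and proofs. Sections V–VII give the scope, two analytical examples, and the conclusion.

## II. Related Work

### A. Sampling-Based MPC and MPPI

Robust MPPI [7] already starts its rollouts from a nominal state chosen between the predicted and measured states. Here that state moves in small increments, with one update per increment. Pan et al. [8] show that open-loop sampling on unstable linear plants can need a sample count exponential in the horizon. Our constants have such a dependence too, but the horizon needed is only logarithmic in the stabilizability constant.

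### B. Theoretical Analysis of MPPI

*Closed-loop guarantees.* Besides [1], the closest result is due to Lei, Nešić and Pu [5]. They prove semiglobal practical recurrence with nonsmooth costs and bounded inputs, assuming a unique global minimizer. Exploration and warm starts for linear plants are studied in [9], [10].

*Optimizer convergence.* Convergence of the MPPI iteration is analyzed in [11], [12]. We do not need the iteration to converge. We use a fact familiar from random direct search [13]: selecting among random perturbations gains an amount proportional to the gradient norm.

### C. MPC Stability, Contraction, and Continuation

CCM controllers integrate a known differential feedback along a path of states [6]. Necessary conditions for tracking are studied in [14]. Köhler, Müller and Allgöwer [15] show that optimal MPC can exploit incremental stabilizability without knowing its certificate.

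Westenbroek et al. [16] study MPC that finds only stationary points. They assume a continuous-time analogue of our Assumption 2, together with strongly convex costs, a matching condition, and a small input weight. Their counterexamples show that stabilizable linearizations alone do not make every stationary point stabilizing. We avoid their additional conditions by controlling how the plan is reached.

Continuation is classical in motion planning [17] and real-time MPC [18]. Exponential cost weights [19] and cyclic horizons [20] are also known. The new ingredients in the upper bound are Lemma 3 and its cancellation against the MPPI update in Proposition 1. They require no regular branch of minimizers.

### D. Oracle Lower Bounds

Our hard instance borrows sequentially revealed directions from [21], hidden cones from Kornowski and Shamir [22], and recursive doubling in the spirit of Klee and Minty [23]. Xia and Yuan [24] obtain joint zeroth-order lower bounds by charging one linear measurement to each evaluation, as we do. Lower bounds for Gauss–Newton methods appear in [25], in a dimension that grows with the iteration count.

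The difficulty here is that the hard plant must have a CCM. We keep its input gradient bounded away from zero everywhere, with dimension and conditioning that need only be polylogarithmic in the length of the chain.

## III. Problem Formulation and Assumptions

### A. Preliminaries

We write $|\cdot|$ for Euclidean and operator norms, $f'$ for the Jacobian of $f$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. A *nominal trajectory* satisfies $x_{i+1}=f(x_i,u_i)$. Put $A=\partial_xf$ and $B=\partial_uf$.

**Definition 1 (CCM).** A metric with $\mu I\preceq\mathcal M(x)\preceq\bar\mu I$, $\mu>0$, is a *CCM with rate $\beta\in(0,1)$ and gain bound $\bar K$* if at every $(x,u)$ there is a matrix $K$ with $|K|\le\bar K$ and
$$
(A+BK)^\top\mathcal M(f(x,u))(A+BK)\preceq\beta^2\mathcal M(x).
$$

**Definition 2 (Differential Stabilizability).** Let $C\ge1$ and $\beta\in(0,1)$. The plant is *$(C,\beta)$-differentially stabilizable* if, along every finite nominal trajectory and for every $\delta x_0$, there are inputs $\delta u_i$ such that
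$$
\delta x_{i+1}=A_i\delta x_i+B_i\delta u_i,\qquad |(\delta x_i,\delta u_i)|\le C\beta^i|\delta x_0|.
$$

**Lemma 1 (Two Sufficient Conditions).** *Let $f$ be continuously differentiable.*

*(i) A CCM implies Definition 2 with $C=\sqrt{(1+\bar K^2)\bar\mu/\mu}$.*

*(ii) Suppose that for every infinite nominal trajectory, and every $\tilde x_0$ close enough to $x_0$, some nominal trajectory from $\tilde x_0$ satisfies $|(\tilde x_i,\tilde u_i)-(x_i,u_i)|\le C\beta^i|\tilde x_0-x_0|$. Then Definition 2 holds with the same constants.*

*Proof.* For (i), take $\delta u_i=K_i\delta x_i$ and iterate the metric inequality. For (ii), extend the finite trajectory by zero inputs and put $\tilde x_0=x_0+h\,\delta x_0$. The difference quotients are bounded by $C\beta^i|\delta x_0|$. Any subsequential limit as $h\downarrow0$ solves the variational equation. ∎

**Remark 1.** The contraction assumption of [1] concerns one closed loop, while Definition 1 concerns all inputs. The former implies the latter when $f(x,u)=a(x)+Bu$ is Lipschitz and the metric is constant, as in the pendulum study of [1]. If $\pi$ is the contracting feedback, take $K=B^{+}B\pi'(x)$, which is bounded because $a'$ and $a'+B\pi'$ are.

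### B. System and Cost

The plant is
$$
x_{k+1}=f(x_k,u_k)+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,
$$
with deterministic $x_0$. The disturbance may depend on the past. Independent $\mathcal N(0,\Sigma_w)$ noise is the main example.

For a plan $U=(u_0,\dots,u_{\nu-1})$ of length $\nu\le N$ and a weight $\rho\in(0,1)$, define
$$
J(z,U)=\sum_{i=0}^{\nu-1}\rho^{-2i}\ell(z_i,u_i),\qquad z_0=z,\quad z_{i+1}=f(z_i,u_i).
$$
There is no terminal cost or terminal set. One evaluation of $J$ is a *rollout*.

### C. MPPI Control Law

An *MPPI update* at the state $z$ draws independent standard Gaussian vectors $\xi_1,\dots,\xi_M$ and sets
$$
U\leftarrow U+\sigma\sum_{j=1}^M\omega_j\xi_j,\qquad
\omega_j=\frac{e^{-J(z,U+\sigma\xi_j)/\lambda}}{\sum_l e^{-J(z,U+\sigma\xi_l)/\lambda}}. \tag{1}
$$

The routine $\mathrm{Slide}(z,x,U)$ applies (1) once at each of the states
$$
z^t=z+\tfrac tT(x-z),\qquad t=1,\dots,T,
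$$
and returns the final plan. If $x=z$, it returns $U$ unchanged.

**Algorithm 1.** Fix a period $P<N$. At time $k$:

1. If $P$ divides $k$, renew the plan by setting $U_k=\mathrm{Slide}(0,x_k,0)$, starting from the zero plan of length $N$.
2. Otherwise set $U_k=\mathrm{Slide}(f(x_{k-1},u_{k-1}),x_k,U_{k-1}^+)$, where $U^+$ is $U$ without its first block.
3. Apply the first block of $U_k$ as $u_k$.

The distance slid is $D_k=|x_k|$ at a renewal and $D_k=|w_{k-1}|$ otherwise. Every plan $U_k$ has length at least $N-P+1\ge2$.

### D. Assumptions

**Assumption 1 (Smooth Dynamics and Cost).** The stage cost is $\ell=|g|^2$ for a vector-valued map $g$ with $|g(x,u)|\ge|(x,u)|$. Both $f$ and $g$ vanish at the origin. Their Jacobians are bounded by $L\ge1$ and are $H$-Lipschitz.

Positive definite quadratic costs qualify after scaling. Convexity is not required.

**Assumption 2 (Contraction Certificate).** The plant is $(C,\beta)$-differentially stabilizable.

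**Assumption 3 (MPPI Sampling).** The samples of each update are independent of everything that precedes them. Fix $M\ge2$, a moment order $p\ge2$, and $\rho\in(\beta,1)$. Put
$$
\gamma=\frac{LC}{\sqrt{1-\beta^2/\rho^2}},\qquad\Gamma=4\gamma .
$$
Choose $P$ so that $\bar\rho:=\rho\,\Gamma^{1/P}<1$, and choose $N\ge P+1$. Put
$$
d=mN+\log M+p,\qquad G_1=\sqrt N\,(L/\rho)^N,\qquad G_2=HN^{3/2}(L^2/\rho)^N .
$$
A slide over a distance $D=|x-z|>0$ uses
$$
T=\big\lceil24\gamma d\,(G_1^2+G_2D)\big\rceil,\qquad
\sigma=\frac{2\gamma D}{T},\qquad 0<\lambda\le\frac{D^2}{T\log M}. \tag{2}
$$

Apart from simulating the model, the controller thus uses only the bounds $L,H,C,\beta$.

## IV. Main Results

Lemmas 2 and 3 describe the derivatives of the rollout cost. Proposition 1 uses them to bound the effect of one slide, and Theorem 1 turns that bound into closed-loop stability. The last two subsections prove the lower bounds.

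### A. Sensitivity of the Rollout Cost

Write $J=|G|^2$, where $G(z,U)=(\rho^{-i}g(z_i,u_i))_{i<\nu}$.

**Lemma 2 (Rollout Derivatives).** *Under Assumption 1, $|G'|\le G_1$ and $G'$ is $G_2$-Lipschitz.*

*Proof.* Regard $y_i=(z_i,u_i)$ as a function of $(z,U)$. Its variations satisfy $|\delta y_{i+1}|^2\le L^2|\delta y_i|^2+|\delta u_{i+1}|^2$, so $|y_i'|\le L^i$.

Let $b_i$ be the Lipschitz constant of $y_i'$. Then $b_0=0$ and $b_{i+1}\le Lb_i+HL^{2i}$, which gives $b_{i+1}\le(i+1)HL^{2i}$. In the same way, $(g\circ y_i)'$ is bounded by $L^{i+1}$ and is $(i+1)HL^{2i}$-Lipschitz. Multiply by $\rho^{-i}$ and sum the squares over $i<N$. ∎

**Lemma 3 (Slope Inequality).** *Suppose Assumptions 1–2 hold. For $D>0$ let $\varphi=\sqrt{J+D^2}$. Then $|\nabla\varphi|\le G_1$, the gradient is Lipschitz with constant $S=G_1^2/D+G_2$, and at every $(z,U)$*
$$
|\nabla_z\varphi|\le\gamma\,(1+|\nabla_U\varphi|). \tag{3}
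$$

*Proof.* We have $\nabla\varphi=G'^\top G/\varphi$. The map $y\mapsto y/\sqrt{|y|^2+D^2}$ is bounded by $1$ and is $1/D$-Lipschitz. The first two claims now follow from Lemma 2.

Let $e$ be a unit vector. Apply Assumption 2 along the rollout of $(z,U)$ with $\delta x_0=e$. The resulting input variation satisfies
$$
|\delta U|\le\frac{C}{\sqrt{1-\beta^2}}\le\gamma,\qquad
|G'(e,\delta U)|^2\le\sum_i\rho^{-2i}L^2C^2\beta^{2i}\le\gamma^2 .
$$
Hence $\nabla_z\varphi\cdot e+\nabla_U\varphi\cdot\delta U\le\gamma$. Bounding the second term and maximizing over $e$ gives (3). ∎

### B. Transport of a Plan by MPPI Updates

**Proposition 1 (Cost of a Slide).** *Under Assumptions 1–3, for all $z$, $x$ and $U$, the plan $\widehat U=\mathrm{Slide}(z,x,U)$ satisfies*
$$
\Big\|\sqrt{J(x,\widehat U)}\Big\|_p\le\sqrt{J(z,U)}+\Gamma|x-z| .
$$

*Proof.* Assume $D=|x-z|>0$, take $\varphi$ and $S$ from Lemma 3, and put $\eta=D/T$. By (2),
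$$
\sigma=2\gamma\eta,\qquad24\gamma dS\eta\le1,\qquad T\ge24pG_1^2 . \tag{4}
$$
Let $U^t$ be the plan after $t$ updates and let $\varphi^t=\varphi(z^t,U^t)$, with $(z^0,U^0)=(z,U)$.

*Step 1: The weighted average is nearly as good as the best sample.* Fix $t$. Evaluate the gradients at $(z^{t-1},U^{t-1})$ and put
$$
a=\nabla_z\varphi\cdot(z^t-z^{t-1}),\qquad b=\nabla_U\varphi,\qquad
R_t=\tfrac S2\big(\eta^2+\sigma^2\max_j|\xi_j|^2\big).
$$
For every $\xi$ in the convex hull of the samples, Taylor's theorem gives
$$
\big|\varphi(z^t,U^{t-1}+\sigma\xi)-\varphi^{t-1}-a-\sigma b\cdot\xi\big|\le R_t . \tag{5}
$$
Let $\varphi_j=\varphi(z^t,U^{t-1}+\sigma\xi_j)$ and $\varphi_*=\min_j\varphi_j$. Applying (5) to the samples and to their weighted average yields
$$
\varphi^t\le\sum_j\omega_j\varphi_j+2R_t .
$$
The weights satisfy $\omega_j\le e^{-(\varphi_j^2-\varphi_*^2)/\lambda}$, and $\varphi_j+\varphi_*\ge2D$. Therefore
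$$
\sum_j\omega_j(\varphi_j-\varphi_*)\le\frac{\lambda}{2D}\sum_j\omega_j\log\frac1{\omega_j}\le\frac{\lambda\log M}{2D}\le\frac\eta2 .
$$
Bounding $\varphi_*$ by (5) for the first two samples gives
$$
\varphi^t-\varphi^{t-1}\le a+\sigma\min(b\cdot\xi_1,b\cdot\xi_2)+\eta/2+3R_t . \tag{6}
$$

*Step 2: Cancellation.* Given the past, the minimum in (6) has mean $-|b|/\sqrt\pi$. Thus
$$
Z_t=\sigma\big(\min(b\cdot\xi_1,b\cdot\xi_2)+|b|/\sqrt\pi\big)
$$
is a martingale difference. By (3), $a\le\gamma\eta+\gamma\eta|b|$. Since $\sigma/\sqrt\pi\ge\gamma\eta$, the terms in $|b|$ have a nonpositive sum, and
$$
\varphi^t-\varphi^{t-1}\le\gamma\eta+\eta/2+Z_t+3R_t . \tag{7}
$$

*Step 3: Fluctuations.* A centered $l$-Lipschitz function $Z$ of a standard Gaussian vector satisfies $\mathbb Ee^{\theta Z}\le e^{\theta^2l^2/2}$ for all real $\theta$ [26, Thm. 5.5]. This applies conditionally to $Z_t$ with $l=\sigma G_1$. The sum $\sum_tZ_t$ therefore satisfies the same bound with $l=\sigma G_1\sqrt T$.

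Use $|y|^p\le(p/(e\theta))^p(e^{\theta y}+e^{-\theta y})$ with $\theta=\sqrt p/l$. Together with (4), this gives
$$
\Big\|\sum_tZ_t\Big\|_p\le\sigma G_1\sqrt{pT}=2\gamma DG_1\sqrt{p/T}\le\gamma D/2 .
$$

Next let $X=\max_j|\xi_j|^2$. Since $\mathbb Ee^{X/4}\le M2^{mN/2}$, the variable $X$ is stochastically dominated by $2mN\log2+4\log M+4E$, with $E$ standard exponential. As $\|E\|_p\le p$, we have $\|X\|_p+\frac14\le4d$. Using $\eta^2\le\sigma^2/4$ and (4),
$$
\|R_t\|_p\le2S\sigma^2d=8S\gamma^2\eta^2d\le\gamma\eta/3 .
$$

Finally, sum (7) over $t$. Since $\varphi^0\le\sqrt{J(z,U)}+D$ and $\varphi^T\ge0$,
$$
\|\varphi^T\|_p\le\sqrt{J(z,U)}+\tfrac32D+\tfrac52\gamma D\le\sqrt{J(z,U)}+4\gamma D .
$$
The claim follows from $\sqrt{J(x,\widehat U)}\le\varphi^T$. ∎

**Remark 2 (The Central Idea).** Moving the initial state can be expensive only where changing the controls is profitable. At a stationary plan, the motion costs at most $\gamma$ per unit distance. Elsewhere the MPPI update pays for the excess. The argument is unaffected when local minima appear, merge, or vanish along the way.

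### C. Main Stability Theorem

**Theorem 1 (Global Exponential Input-to-State Stability).** *Suppose Assumptions 1–3 hold and $\|w_i\|_p<\infty$ for all $i$. Under Algorithm 1, for every $x_0\in\mathbb R^n$ and every $k\ge0$,*
$$
\|(x_k,u_k)\|_p\le\Gamma\bar\rho^{\,k}|x_0|+\Gamma^2\sum_{i<k}\bar\rho^{\,k-1-i}\|w_i\|_p . \tag{8}
$$
*The number of rollouts at time $k$ is at most*
$$
25\gamma Md\,(G_1^2+G_2D_k). \tag{9}
$$
*By the choice of $\rho$ and $P$, the rate $\bar\rho$ can be made arbitrarily close to $\beta$.*

*Proof.* Let $V_k=\sqrt{J(x_k,U_k)}$ and $\hat x_{k+1}=f(x_k,u_k)$. Removing the first stage of a rollout gives
$$
J(\hat x_{k+1},U_k^+)=\rho^2\big(V_k^2-\ell(x_k,u_k)\big)\le\rho^2V_k^2 .
$$
The plan $U_k^+$ is nonempty and $\ell(x,u)\ge|x|^2$, so also $|\hat x_{k+1}|\le\rho V_k$.

Apply Proposition 1 conditionally on everything that precedes the slide at time $k+1$, and then use Minkowski's inequality. Without a renewal,
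$$
\|V_{k+1}\|_p\le\rho\|V_k\|_p+\Gamma\|w_k\|_p .
$$
At a renewal, $J(0,0)=0$ gives
$$
\|V_{k+1}\|_p\le\Gamma\|x_{k+1}\|_p\le\Gamma\rho\|V_k\|_p+\Gamma\|w_k\|_p .
$$
Likewise $\|V_0\|_p\le\Gamma|x_0|$.

The times $1,\dots,k$ contain at most $k/P$ renewals, and any $j$ consecutive times contain at most $j/P+1$. Unrolling the recursion therefore bounds $\|V_k\|_p$ by the right side of (8). Since $|(x_k,u_k)|\le V_k$, this proves (8).

A slide uses $MT$ rollouts, so (9) follows from (2). For the last claim, take $\rho$ near $\beta$ and then take $P$ large. ∎

Take $p=2$ and Gaussian noise. Then $\|w_i\|_2=\sqrt{\operatorname{tr}\Sigma_w}$, and (8) gives the bound in Section I. The expected rollout count per step is also bounded uniformly in time. Without noise, the state converges exponentially to zero in mean square, even with $M=2$.

### D. Explicit Sample Threshold and Tracking

**Corollary 1 (Finite-Horizon Budget).** *Suppose Assumptions 1–3 hold and $w_k\sim\mathcal N(0,\Sigma_w)$. Given $\bar k\ge1$ and $\delta\in(0,1)$, use $p=\max\{2,\log(2\bar k/\delta)\}$ and put*
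$$
\bar D=e\Big(\Gamma|x_0|+\frac{\Gamma^2\sqrt{p\operatorname{tr}\Sigma_w}}{1-\bar\rho}\Big).
$$
*With probability at least $1-\delta$, every step $k<\bar k$ has $|x_k|\le\bar D$ and uses at most $25\gamma Md(G_1^2+G_2\bar D)$ rollouts.*

*Proof.* Gaussian vectors satisfy $\|w_k\|_p\le\sqrt{p\operatorname{tr}\Sigma_w}$. Hence $\|x_k\|_p$ and $\|w_k\|_p$ are at most $\bar D/e$. By Markov's inequality, each of $|x_k|$ and $|w_k|$ exceeds $\bar D$ with probability at most $e^{-p}$. Take a union bound and apply (9). ∎

**Corollary 2 (Universal Tracking).** *Under the hypotheses of Theorem 1, let $(x_k^r,u_k^r)$ be any nominal trajectory, known $N$ steps ahead. Run Algorithm 1 on the deviations from this trajectory. Then (8) and (9) hold for the deviations, with the same constants.*

*Proof.* The error maps $f_k(e,v)=f(x_k^r+e,u_k^r+v)-x^r_{k+1}$ vanish at the origin and satisfy Assumptions 1–2 with the same constants. The preceding proofs do not use time invariance. ∎

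Combine this with Lemma 1(ii). If any controller tracks all references of a plant satisfying Assumption 1, locally and with uniform constants $(C,\beta)$, then MPPI tracks them globally at every rate above $\beta$.

### E. Lower Bound on the Number of Model Evaluations

We now allow any randomized controller, with unlimited memory and computation. It learns about $f$ only through exact evaluations $f(x,u)$ at points of its choice. Applying an input to the plant counts as one evaluation. A *round* is a set of evaluations whose points are all chosen before any of their values is seen.

For an integer $q\ge1$, let $\mathcal P(m,q)$ be the class of plants with $n=1$ and $m$ inputs that have the Euclidean metric as a CCM and satisfy Assumptions 1–2 with
$$
g(x,u)=(x,u),\qquad L=3,\qquad H=1,\qquad\beta=\tfrac14,\qquad C=\kappa q^4 .
$$
Here $\kappa$ is an absolute constant, fixed in the proof.

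**Theorem 2 (Joint Lower Bound).** *Let $m\ge32(q+1)^2$ and $s=\lfloor m/(16(q+1))\rfloor$. Take $w=0$ and $x_0=D=2^q$.*

*(i) For every controller there is a plant in $\mathcal P(m,q)$ on which, with probability at least $3/4$, every state $x_k$ reached within the first $sD$ evaluations satisfies $x_k\ge(3/2)^kD$.*

*(ii) The same holds for the states reached within the first $D$ rounds, if each round contains at most $2^{s-2q-2}$ evaluations.*

The hard plant hides $D$ directions, which must be discovered in order.

*Construction.* Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define the ramp $\Lambda_Y(c)=\int_{c-Y}^c\psi$. It vanishes for $c\le0$ and equals $Y$ for $c\ge Y+1$. Its slope lies in $[0,1]$ and equals $1$ on $[1,Y]$.

Fix also a smooth $\chi\ge0$, supported in $[-10,20]$, with $|\chi'|\le1$, with $\chi'\ge0$ on $(-\infty,1]$, and with $\chi'=1$ on $[-9,1]$. Then $\chi\le15$. Put $\varepsilon=1/(2(q+1))$ and $h_0=q+40$. For $1\le j\le q$ put
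$$
Y_j=(1+1/q)h_{j-1},\qquad h_j=h_{j-1}+Y_j+2,\qquad\tau_j(c)=\Lambda_{Y_j}(c-1)/Y_j .
$$
Set $Y_{q+1}=\infty$ and $\tau_{q+1}=0$. For $1\le j\le q+1$ define
$$
\Psi_j(c,a,b)=\Lambda_{Y_j+2}(c)+\varepsilon\,\psi(a-h_{j-1}+q+1)\,\chi(c)+(1-\tau_j(c))\,a+\tau_j(c)\,b .
$$
The second term switches on only when $a$ is near its upper limit $h_{j-1}$. As $c$ grows, the last two terms replace $a$ by $b$.

Arrange the nodes $1,\dots,D$ in a binary tree. Node $i$ has level $j(i)=j$ if it is an odd multiple of $2^{j-1}$. For $2\le j\le q$, its left and right children are $i-2^{j-2}$ and $i+2^{j-2}$. The root $D$ has level $q+1$ and only the left child $D/2$. For $c\in\mathbb R^D$ define recursively
$$
W_i=\Psi_{j(i)}(c_i,W_{\rm left},W_{\rm right}),\qquad W(c)=W_D,
$$
where a missing child has the value $h_0$.

Split the input into blocks $u^1,\dots,u^{q+1}\in\mathbb R^{16s}$, ignoring any remaining coordinates. Given unit vectors $v_1,\dots,v_D\in\mathbb R^{16s}$, put
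$$
r_j=\sqrt{1+|u^j|^2},\qquad c_i(u)=2v_i\cdot u^{j(i)}-r_{j(i)},\qquad
F(u)=W(c(u))-\frac\varepsilon2\sum_{j=1}^{q+1}r_j .
$$

**Lemma 4 (The Hard Function).** *There is an absolute constant $\kappa_0\ge1$ such that, for all choices of the unit vectors:*

*(i) if $i\ge2$ and $c_{i-1}\le0$, then $W$ is constant in $c_i$ on $(-\infty,0]$;*

*(ii) $|\nabla F|\ge\varepsilon/3$ everywhere;*

*(iii) $|\nabla F|$ and $|\nabla^2F|$ are at most $\kappa_0q^3$, and $F(u)-F(0)\le\kappa_0q^3D/2$ whenever $c_D(u)\le0$.*

*Proof. Range of the node values.* Let $j\le q$ and $a,b\in[0,h_{j-1}]$. We have $\Lambda_{Y_j+2}\le Y_j\tau_j+2$. Where $\chi\ne0$ we have $\tau_j\le19/Y_j\le\frac12$, so $\chi\le(1-\tau_j)(Y_j-q-1)$ everywhere. Therefore
$$
h_j-\Psi_j\ge(1-\tau_j)(q+1)+\tau_j(h_{j-1}-b). \tag{10}
$$
Since $\Psi_j\ge0$, a node of level $j\le q$ takes values in $[0,h_j]$.

Suppose the largest index $l$ in the subtree of such a node has $c_l\le0$. Then $\tau_1(c_l)=0$. Applying (10) upward along the rightmost branch shows that the value of the node is at most $h_j-q-1$.

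*Part (i).* If $i$ is even, then $i-1$ is the largest index in its left subtree. The factor $\psi$ at node $i$ thus vanishes, and $W_i=W_{\rm left}$ for all $c_i\le0$. If $i$ is odd, it lies in the right subtree of $i-1$. That subtree has coefficient $\tau_{j(i-1)}(c_{i-1})=0$.

*Part (ii).* Fix $u$ and walk down from the root. At a node $i$ of level $j$:

- If $c_i<1$, go left. Here $\partial_a\Psi_j\ge1$ and $\partial_b\Psi_j=0$.
- If $c_i>Y_j+2$, go right. Here $\partial_a\Psi_j=0$ and $\partial_b\Psi_j=1$.
- Otherwise stop.

At each visited level, only the visited node can contribute to $\nabla W$. Its derivative $\alpha=\partial W/\partial c_i$ equals $\partial_c\Psi_j$ times a factor of at least one. Hence
$$
\nabla_{u^j}F=2\alpha v_i-(\alpha+\varepsilon/2)\,u^j/r_j . \tag{11}
$$
If $\alpha\ge\varepsilon$, the inner product of (11) with $v_i$ is at least $\varepsilon/2$, and we are done. This covers the case in which the walk stops, because there
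$$
\partial_c\Psi_j\ge1-\varepsilon-h_{j-1}/Y_j\ge\varepsilon .
$$

If the walk never stops, let $i$ be the last node at which it goes left. Such a node exists because the walk cannot go right at the root. At every later node, of level $l$ say, $\Psi_l\ge Y_l+1+b$. So the gap to the upper limit grows by at most one per level, and the left argument at node $i$ is at least $h_{j-1}-q$.

The factor $\psi$ at node $i$ therefore equals one, and $\alpha\ge\varepsilon\chi'(c_i)\ge0$. If $r_j\le3$, then $c_i\ge-9$ and $\alpha\ge\varepsilon$, as required.

If $r_j>3$, then $c_i<1$ gives $v_i\cdot u^j/r_j<2/3$, while $|u^j/r_j|^2>8/9$. So $u^j/r_j$ has distance at least $2/3$ from the ray $\mathbb R_+v_i$. The norm of (11) is then at least $\frac23(\alpha+\varepsilon/2)\ge\varepsilon/3$.

*Part (iii).* On the ranges found above, the first and second derivatives of $\Psi_j$ are bounded by an absolute constant, because $|a-b|\le Y_j$. Moreover, $\partial_a\Psi_j$ and $\partial_b\Psi_j$ are nonnegative and have sum $1+O(\varepsilon)$. Also $|\nabla c_i|\le3$ and $|\nabla^2c_i|\le1$.

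Let $l_j$ and $\bar l_j$ be the suprema of the gradient and Hessian norms of the level-$j$ values, as functions of $u$. The chain rule gives
$$
l_j\le(1+O(\varepsilon))l_{j-1}+O(1),\qquad
\bar l_j\le(1+O(\varepsilon))\bar l_{j-1}+O((1+l_{j-1})^2),
$$
with $l_0=\bar l_0=0$. Since $(1+O(\varepsilon))^{q+1}=O(1)$, we get $l_{q+1}=O(q)$ and $\bar l_{q+1}=O(q^3)$. The term $\frac\varepsilon2\sum_jr_j$ adds at most one to each bound.

If $c_D(u)\le0$, then $F(u)\le h_q+4$, while $F(0)\ge-1/4$. Finally, $h_q\le(q+42)(2+1/q)^q=O(qD)$. ∎

*Proof of Theorem 2.* Consider the plants
$$
f(x,u)=2x-\frac{F(u)-F(0)}{\kappa_0q^3}.
$$
By Lemma 4 they satisfy Assumption 1 with $L=3$ and $H=1$, and $|\nabla_uf|\ge1/(12\kappa_0q^4)$. The gain $K=-2\nabla_uf/|\nabla_uf|^2$ gives $A+BK=0$. By Lemma 1(i), the plants belong to $\mathcal P(m,q)$ with $\kappa=25\kappa_0$.

If $x\ge D$ and $c_D(u)\le0$, then $f(x,u)\ge\frac32x$. It therefore suffices to show that $c_D\le0$ at all evaluated points. The value $F(0)$ does not depend on the hidden vectors, so evaluating $f$ is equivalent to evaluating $F$.

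Draw the $v_i$ independently and uniformly from the sphere, and fix the controller's random seed. Let $F_t$ be $F$ with $c_i$ replaced by $0$ for all $i>t$. It depends only on $v_1,\dots,v_t$. By Lemma 4(i),
$$
c_i(u)\le0\ \text{ for all } i\ge t\quad\Longrightarrow\quad F_t(u)=F(u). \tag{12}
$$

*Part (i).* Split the first $sD$ evaluations into $D$ consecutive batches of size $s$. Consider the simulated run in which batch $t$ is answered by $F_t$.

Fix $i\ge t$ and condition on all the vectors except $v_i$. The earlier batches do not depend on $v_i$. An answer in batch $t$ depends on $v_i$ at most through the inner product $v_i\cdot u^{j(i)}$.

Apply Gram–Schmidt to the blocks $u^{j(i)}$ queried in this batch, adding a new direction whenever a block is redundant. This gives orthonormal vectors $e_1,\dots,e_s$, each determined by the inner products of $v_i$ with the earlier ones. Given those products, the remaining component of $v_i$ is rotationally invariant. Hence $(v_i\cdot e_l)_{l\le s}$ is distributed as the first $s$ coordinates of $v_i$.

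A query with $c_i>0$ forces $\sum_l(v_i\cdot e_l)^2>1/4$. We use the following bound [27, Lemma 2.2]. For a uniform unit vector in $\mathbb R^{s'}$, $s<s'$ and $\theta>1$, the first $s$ coordinates have squared norm at least $\theta s/s'$ with probability at most $e^{s(1-\theta+\log\theta)/2}$. With $s'=16s$ and $\theta=4$, this is at most $2^{-s}$.

There are at most $D^2$ pairs $(t,i)$, and $s\ge2q+2$. So with probability at least $3/4$, every query in every batch $t$ has $c_i\le0$ for all $i\ge t$. By (12), all simulated answers are then correct. The real run coincides with the simulated run and has $c_D\le0$ throughout. Averaging over the seed yields one fixed plant on which this event has probability at least $3/4$.

*Part (ii).* Answer round $t$ by $F_t$. Each point in that round is independent of $v_i$ for $i\ge t$, so it has $c_i>0$ with probability at most $2^{-s}$. The union bound is $D^2\,2^{s-2q-2}\,2^{-s}=1/4$. The rest of the argument is unchanged. ∎

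**Corollary 3 (Minimax Complexity).** *In the setting of Theorem 2, let $Q^*$ be the least number of evaluations with which some controller reaches $|x|\le D/2$ with probability at least $1/2$ on every plant in $\mathcal P(m,q)$. For an absolute constant $\kappa_1$,*
$$
\frac{mD}{32(q+1)}\le Q^*\le(2q)^{\kappa_1}\,mD .
$$
*Algorithm 1 with $M=2$ attains the upper bound.*

*Proof.* The lower bound follows from Theorem 2(i), since $s\ge m/(32(q+1))$.

For the upper bound take $p=M=2$, $\rho=\frac12$, $P=\lceil2\log_2\Gamma\rceil$ and $N=P+1$. Then $\bar\rho\le2^{-1/2}$, and $\Gamma,N,G_1,G_2$ are bounded by a fixed power of $2q$.

At time $k=\lceil2\log_2(4\Gamma)\rceil$, (8) gives $\|x_k\|_2\le D/4$. So $|x_k|\le D/2$ with probability at least $3/4$. A rollout takes at most $N$ evaluations, and $\mathbb ED_i\le\Gamma D$. By (9), the expected number of evaluations up to time $k$ is at most $mD$ times a fixed power of $2q$. The actual number exceeds four times its mean with probability at most $1/4$. ∎

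### F. A Control Lyapunov Function Is Not Enough

**Proposition 2 (Exponential Lower Bound without Assumption 2).** *For every $m$ there is a family of scalar-state plants that satisfy Assumption 1 with $\ell=x^2+|u|^2$ and absolute constants $L,H$, and that have the following properties.*

*(i) Each plant has a linear feedback $\pi$ whose closed loop is contracting in the Euclidean metric. The common function $V_f=2x^2$ satisfies $V_f(f(x,\pi(x)))-V_f(x)\le-\ell(x,\pi(x))$.*

*(ii) Take $x_0=1$ and $w=0$. For every controller and every $Q$, there is a plant on which, with probability at least $1-Q2^{-m}$, all states reached within $Q$ evaluations satisfy $x_k=2^k$.*

*Proof.* Let $\Theta$ be a maximal $\frac12$-separated subset of the unit ball of $\mathbb R^m$. Comparing volumes shows that it has at least $2^m$ elements. For $\theta\in\Theta$ put $f_\theta=0$ when $x\le\frac12$, and otherwise
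$$
f_\theta(x,u)=2x\,\psi(2x-1)\,\psi\big(25|u/x-\theta|^2\big).
$$
The last factor varies only where $|u/x|\le6/5$, so the first two derivatives of $f_\theta$ have absolute bounds. The feedback $\pi(x)=\theta x$ makes the closed-loop map zero, and $\ell(x,\theta x)\le2x^2$. This proves (i).

Run the controller against $\bar f(x,u)=2x\psi(2x-1)$, for which $x_k=2^k$. At any single point, $f_\theta\ne\bar f$ for at most one $\theta$. For uniformly random $\theta$, the first $Q$ answers are therefore unchanged with probability at least $1-Q2^{-m}$. Averaging gives a fixed $\theta$ and proves (ii). ∎

The feedback in Proposition 2 is not claimed to be the optimal MPC law. The proposition compares certificates, and it is not a lower bound under all the hypotheses of [1].

## V. Discussion

### A. Comparison with Earlier Certificates

| | Yoon and Kim [1] | Lei, Nešić and Pu [5] | This paper |
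|---|---|---|---|
| Structural hypothesis | Terminal CLF and contracting optimal law | Cost domination | Differential stabilizability |
| Unique minimizer | Required | Required | Not required |
| Inputs | Bounded | Bounded | Unconstrained |
| Updates per step | One | One | Given by (2) |
| Guarantee | Localized mean bound over a finite time | Semiglobal practical recurrence | Global moment bound for all time |
| Sampling or temperature floor | Present | Present | Absent |

The hypotheses are not nested. In particular, [5] allows nonsmooth problems, and Assumption 2 concerns all trajectories.

### B. Scope of the Results

Theorem 1 concerns Algorithm 1, not single-update MPPI with fixed parameters. Sequential work cannot be avoided in general. On the plants of Theorem 2, the state grows for $D$ rounds even with $2^{s-2q-2}$ parallel evaluations per round.

The bounds $G_1$ and $G_2$ are exponential in $N$. For fixed $L,\beta,\rho$ one can take $N=O(\log(2C))$, so they are polynomial in $C$. The degree is large when $\rho$ is near one, and the constants are not intended as tuning values.

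In Corollary 3 the constant $C$ grows like $\log^4D$. The exact dependence on $D$ for a fixed $C$ is not determined here.

## VI. Analytical Examples

### A. A Local Minimum That Does Not Stabilize

Let $f(x,u)=x+u$ and $\ell=x^2+u^2+\sin^2(\pi x)$. The state cost has a strict local minimum at some $\bar x\in(3/4,1)$. From $\bar x$, the zero plan is a strict local minimizer of $J$ for every horizon. Gradient-based MPC started with that plan stays at $\bar x$ forever.

Assumptions 1–2 nevertheless hold, with $g=(x,u,\sin\pi x)$ and $\delta u=-\delta x$. Algorithm 1 therefore stabilizes the origin from every state, including $\bar x$.

### B. Coupled Pendulums with an Obstacle Cost

Yoon and Kim motivate MPPI by a coupled-pendulum task with an obstacle, which they leave uncertified. Consider $m$ actuated pendulums with state $x=(\theta,\dot\theta)$ and
$$
\theta_{k+1}=\theta_k+\Delta\dot\theta_k,\qquad
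\dot\theta_{k+1}=\dot\theta_k+\Delta\big(a(x_k)+u_k\big).
$$
Here $a$ collects gravity, damping and coupling. Assume that $a(0)=0$ and that $a'$ is bounded and Lipschitz. The equilibrium may be upright.

The differential feedback
$$
\delta u=-a'(x)\,\delta x-\delta\theta/\Delta^2-2\,\delta\dot\theta/\Delta
$$
brings every variation to zero in two steps. So Assumption 2 holds for every $\beta\in(0,1)$, with $C$ depending only on $\beta$, $\Delta$ and $\sup|a'|$.

Let $\ell=|x|^2+|u|^2+|o(x)|^2$, where the obstacle term has $o(0)=0$ and a bounded Lipschitz Jacobian. Theorem 1 gives global stability under Algorithm 1 for any such obstacle layout, including symmetric layouts with several optimal routes. It does not certify collision avoidance.

## VII. Conclusion

For smooth plants with unconstrained inputs, the existence of a uniformly bounded control contraction metric with bounded gain is enough for iterated MPPI to achieve global stochastic stability. The controller needs neither the metric nor an optimal plan. Its rollout count is linear in the input dimension and in the distance slid. On the class $\mathcal P(m,q)$, no controller improves on this by more than a power of $\log D$.

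The proof suggests three design rules:

1. Move the initial state of the rollouts gradually.
2. Keep the sampling radius proportional to that motion.
3. Renew the plan periodically from a trajectory of zero cost.

Input constraints and nonsmooth dynamics remain outside the present analysis.
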